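# REPRODUCING SPLIT EQUILIBRIUM STEPS BY CONVEX MINIMIZATION: AUXILIARY VARIABLES AND TREE-DEPTH

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many auxiliary variables are needed to reproduce the resolvent of a monotone operator on $\mathbb R^n$, to first order in the step size, by compositions and convex combinations of proximal mappings and isometries. Consider the response mapping of a zero-sum game, with sufficiently weak regularization, on a connected graph of tree-depth $t$ and maximum degree $\Delta$. We prove that the number of variables it needs lies between $(t-1)/(\Delta+1)$ and $t-1$. For a path on $2^{k+1}-2$ vertices it is exactly $k$. Every maximal monotone operator needs at most $n$ auxiliary variables, and for $n\ge2$ an open dense set of continuous monotone operators needs at least $n/330$. If only compositions are allowed, a maximal monotone operator whose domain has interior points needs none exactly when it is a subdifferential plus a skew linear operator.

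**Keywords.** Split mixed equilibrium problem; Hybrid iterative method; Proximal mapping; Monotone operator; Tree-depth.

**2020 Mathematics Subject Classification.** 47H05, 47H09, 49J40, 05C83.

## 1. INTRODUCTION

Throughout, $H_1=\mathbb R^n$ and $H_2=\mathbb R^d$ carry the Euclidean inner product, and $C\subseteq H_1$, $Q\subseteq H_2$ are nonempty closed convex sets. Nonexpansive means $1$-Lipschitz. A *proximal mapping* is a mapping
$$\operatorname{prox}_\varphi=(I+\partial\varphi)^{-1},$$
where $\varphi$ is proper, convex and lower semicontinuous. Metric projections are proximal mappings. So are the gradient steps $I-\nabla h$ with $h$ convex and $\nabla h$ nonexpansive; see [5].

The equilibrium problem, studied by Blum and Oettli [7] in 1994, asks for $x\in C$ with $F(x,y)\ge0$ for all $y\in C$. Convex minimization is the case $F(x,y)=\varphi(y)-\varphi(x)$. Algorithms access the bifunction $F$ through its resolvent $S_r^F$, where $z=S_r^Fx$ is the point of $C$ satisfying
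$$F(z,y)+\tfrac1r\langle y-z,z-x\rangle\ge0,\quad\forall\,y\in C.$$

Censor, Gibali and Reich [10] and Moudafi [18] coupled two monotone problems through a linear operator $A:H_1\to H_2$. In 2019, Husain and Singh [16] treated the split mixed equilibrium problem, which asks for $x^*\in C$ with $Ax^*\in Q$ and
$$F(x^*,x)+\langle fx^*,x-x^*\rangle\ge0,\qquad G(Ax^*,y)+\langle gAx^*,y-Ax^*\rangle\ge0$$
for all $x\in C$ and $y\in Q$. Here $f$ and $g$ are inverse strongly monot. Their hybrid algorithm begins each iteration with
$$y_m=S^F_{r_m}(I-r_mf)x_m,\qquad z_m=y_m+\gamma A^*\big(S^G_{r_m}(I-r_mg)-I\big)Ay_m. \tag{1.1}$$
It continues with a product of relaxed nonexpansive mappings and an averaged steepest descent step.

This line of work moves from convex minimization to ever wider classes of problems, while its algorithms are assembled by the same two operations, composition and convex combination. A basic question is whether the wider classes supply new steps at all. *Can an equilibrium step such as (1.1) be assembled from convex minimization steps? If auxiliary variables are required, how many?*

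For sums of operators, the gap between monotone operators and subdifferentials was investigated by Asplund [3] and by Borwein and Wiersma [8]. For compositions, the gap disappears when the dimension is unrestricted. In 2026, Goujon [14] and Murari, Furuya and Schönlieb [19] proved universality theorems for nonexpansive neural networks of unrestricted width. These imply that every nonexpansive mapping between Euclidean spaces is a locally uniform limit of compositions of proximal mappings and affine nonexpansive mappings.

The closest obstruction in bounded dimension that we know is due to Belk and Connelly [6] and to Cheng, Tan and Zheng [11].

**Theorem 1.1.** [6, 11] *For $n\ge2$ there is a nonexpansive mapping from a finite subset of $\mathbb R^n$ into $\mathbb R^n$ that cannot be realized by a continuous motion in $\mathbb R^{2n-1}$ along which all distances are nonincreasing.*

This obstruction never applies to a resolvent $T$, because all distances are nonincreasing along $(1-s)I+sT$, $0\le s\le1$. Lower bounds on memory were also proved by Ryu [22] and by Malitsky and Tam [17]. They concern splitting methods that evaluate each of several given resolvents once per iteration. In our question both the convex functions and the number of steps are arbitrary.

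In this paper, we count the auxiliary variables needed to reproduce a resolvent to first order in the step size. For a Lipschitz operator, this is the same as approximating its flow. We obtain the following results.

1. Let $g$ be the response mapping of a sufficiently weakly regularized zero-sum game on a connected graph, and let $A$ be surjective. The number needed for $A^*gA$ is the tree-depth of the graph, up to a factor depending only on the maximum degree (Theorem 3.1). For paths we determine it within one, and exactly for infinitely many lengths (Corollary 3.1).
2. A generic continuous monotone operator on $\mathbb R^n$, $n\ge2$, needs a number proportional to $n$ (Corollary 3.2).
3. Admitting arbitrary split equilibrium steps whose second space has dimension $k$ reduces our lower bound by at most $k$ (Corollary 3.3).
4. With compositions alone and no auxiliary variable, one obtains exactly the sums of a subdifferential and a skew linear operator, among maximal monotone operators whose domain has interior points (Theorem 3.2).

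The main work is the lower bound. We construct a convex function of finite point configurations whose sublevel sets, in a suitable range, are invariant under every proximal mapping and every isometry.

Our results concern the reproduction of steps and trajectories, not the cost of finding one solution. Combinations with negative weights, such as reflections $2\operatorname{prox}_\varphi-I$, are not among the operations allowed.

## 2. PRELIMINARIES

Standard facts on monotone operators can be found in [5]. Let $\iota:\mathbb R^n\to\mathbb R^{n+c}$ be the embedding $x\mapsto(x,0)$. The *compression* of a mapping $T$ of $\mathbb R^{n+c}$ is $\iota^*T\iota$. In the proofs, $C$ denotes a constant that may change from line to line.

**Definition 2.1.** Let $\mathcal P_m$ be the set of finite compositions of proximal mappings and affine isometries of $\mathbb R^m$. The set $\mathcal H_m$ of *hybrid schemes* is the smallest set containing $\mathcal P_m$ that is closed under compositions and convex combinations. We write $\mathcal P_{n,c}$ and $\mathcal H_{n,c}$ for the sets of pointwise limits of compressions to $\mathbb R^n$ of members of $\mathcal P_{n+c}$ and $\mathcal H_{n+c}$, respectively.

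All these mappings are nonexpansive, so pointwise limits are locally uniform. By polar decomposition, $\mathcal P_m$ contains every affine nonexpansive mapping. The following properties are immediate, since $\iota\iota^*$ is a projection.

- (P1) Both $\mathcal P_{n,c}$ and $\mathcal H_{n,c}$ increase with $c$ and are closed under composition. The set $\mathcal H_{n,c}$ is convex.
- (P2) If $T\in\mathcal P_{n,c}$, then $T\oplus I\in\mathcal P_{n+k,c}$. Compressions of members of $\mathcal P_{n+k,c}$ lie in $\mathcal P_{n,c+k}$. The same holds for $\mathcal H$.
- (P3) All the classes are invariant under $T\mapsto\delta^{-1}T(\delta\,\cdot)$, $\delta>0$.

The resolvent $(I+rM)^{-1}$ sends $x+rv$ to $x$ whenever $v\in Mx$. This motivates the next definition.

**Definition 2.2.** Let $M$ be maximal monotone on $\mathbb R^n$. We define $\kappa(M)$ as the least integer $c\ge0$ such that every finite family $(x_i,v_i)$ in the graph of $M$ satisfies
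$$\liminf_{r\downarrow0}\ \frac1r\inf_{T\in\mathcal P_{n,c}}\max_i\|T(x_i+rv_i)-x_i\|=0.$$
Replacing $\mathcal P_{n,c}$ by $\mathcal H_{n,c}$ defines $\kappa_h(M)$.

Thus, if $c<\kappa_h(M)$, every hybrid scheme with $c$ auxiliary variables misses $(I+rM)^{-1}$ by at least a fixed multiple of $r$, on a fixed bounded set, for all small $r$.

The first lemma is included for completeness. It combines a version of Alexander's motion [1] with the convexification idea behind the Fitzpatrick function [12]; compare [4].

**Lemma 2.1.** *Every nonexpansive $T:\mathbb R^n\to\mathbb R^n$ belongs to $\mathcal P_{n,n}$. Hence $\kappa_h(M)\le\kappa(M)\le n$.*

*Proof.* Fix $k\ge2$ and put $\theta=\pi/(2k)$. For $0\le j\le k$, let
$$(a_j,b_j)=\cos^j\theta\,(\cos j\theta,\sin j\theta),\qquad\phi_j(x)=(a_jx,b_jTx).$$
For a given $j\ge1$, we have $u(x):=\phi_{j-1}(x)-\phi_j(x)=\tan\theta\,(b_jx,-a_jTx)$. Put $\mu=\frac12a_jb_j\tan\theta\ge0$ and $h(x)=\mu(\|x\|^2-\|Tx\|^2)$. Then
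$$h(y)-h(x)-\langle u(x),\phi_j(y)-\phi_j(x)\rangle=\mu\big(\|x-y\|^2-\|Tx-Ty\|^2\big)\ge0.$$
So the convex function $\varphi(\xi)=\sup_x\{h(x)+\langle u(x),\xi-\phi_j(x)\rangle\}$ satisfies $u(x)\in\partial\varphi(\phi_j(x))$. This means that $\phi_j=\operatorname{prox}_\varphi\circ\,\phi_{j-1}$. Finally, $\phi_0=\iota$ and $\phi_k(x)=(0,\cos^k\theta\,Tx)$. Exchange the two blocks and let $k\to\infty$. □

For a Lipschitz monotone mapping $B$, we write $e^{-tB}$ for the flow of $\dot x=-Bx$. The next lemma is a form of the nonlinear Chernoff formula [9].

**Lemma 2.2.** *Let $B:\mathbb R^n\to\mathbb R^n$ be Lipschitz and monotone. Then $\kappa(B)\le c$ if and only if $e^{-tB}\in\mathcal P_{n,c}$ for all $t\ge0$. The same holds for $\kappa_h$ and $\mathcal H_{n,c}$.*

*Proof.* Sufficiency follows from $e^{-rB}(x+rBx)=x+O(r^2)$.

For necessity, take a dense sequence $(x_i)$. Choose $r_k\downarrow0$ and $T_k$ in the class such that $\|T_k(x_i+r_kBx_i)-x_i\|\le r_k/k$ for $i\le k$. The mappings $B_k=(I-T_k)/r_k$ are monotone, and $B_k(x_i+r_kBx_i)\to Bx_i$.

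Let $y_k\to y$. If $(B_ky_k)$ were unbounded, monotonicity would give a unit vector $e$ with $\langle e,y-x_i\rangle\ge0$ for all $i$, which is impossible. Every cluster point $v$ satisfies $\langle v-Bx_i,y-x_i\rangle\ge0$ for all $i$, so $v=By$. Hence $B_k\to B$ locally uniformly, and $T_k=e^{-r_kB}+o(r_k)$ uniformly on bounded sets. Since $T_k$ is nonexpansive, summing the errors along a trajectory gives $T_k^{\lfloor t/r_k\rfloor}\to e^{-tB}$. □

For a Lipschitz monotone $B$ on $\mathbb R^d$, put
$$\bar\kappa(B)=\sup\{\kappa(A^*BA):\ n\ge1,\ A:\mathbb R^n\to\mathbb R^d\text{ linear}\}.$$

**Lemma 2.3.** *The following hold for Lipschitz monotone mappings.*

(i) *If $B$ is a gradient, or is linear and skew, then $\bar\kappa(B)=0$.*

(ii) *$\bar\kappa(B_1+B_2)\le\max\{\bar\kappa(B_1),\bar\kappa(B_2)\}$, and $\bar\kappa(L^*BL)\le\bar\kappa(B)$ for linear $L$.*

(iii) *If $B_k\to B$ pointwise with a common Lipschitz constant, then $\bar\kappa(B)\le\sup_k\bar\kappa(B_k)$.*

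(iv) *If $\widetilde B$ acts on $\mathbb R^{d+1}$ and $\widetilde B(x,h(x))=(Bx,0)$ for a Lipschitz function $h:\mathbb R^d\to\mathbb R$, then $\bar\kappa(B)\le\bar\kappa(\widetilde B)+1$.*

*Proof.* (i) The resolvents of $A^*BA$ are proximal mappings in the first case, and its flow consists of isometries in the second.

(ii) Use Lemma 2.2 and $e^{-rB_1}e^{-rB_2}(x+rB_1x+rB_2x)=x+O(r^2)$, applied to $A^*B_1A$ and $A^*B_2A$. The second assertion follows from the definition.

(iii) The flows of $A^*B_kA$ converge to the flow of $A^*BA$.

(iv) We use a singular perturbation. Given $A$, put $A_\varepsilon(x,\omega)=(Ax,\omega/\varepsilon)$ and $B_\varepsilon=A_\varepsilon^*\widetilde BA_\varepsilon$. Let $\dot x=-A^*BAx$ and $y=(x,\varepsilon h(Ax))$. Then, almost everywhere,
$$\dot y+B_\varepsilon y=\Big(0,\ \varepsilon\tfrac{d}{dt}h(Ax)\Big).$$
Monotonicity of $B_\varepsilon$ gives
$$\|y(t)-e^{-tB_\varepsilon}(x(0),0)\|\le\varepsilon|h(Ax(0))|+\varepsilon\int_0^t\Big|\tfrac d{ds}h(Ax(s))\Big|\,ds. \tag{2.1}$$
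So the compressions of $e^{-tB_\varepsilon}$ converge to $e^{-tA^*BA}$. Apply Lemma 2.2 and (P2). □

**Lemma 2.4.** *Let $\phi_y=\operatorname{prox}_\varphi(\phi_y^-)$, where $y$ runs over an index set containing $0$. Put $g_y=\phi_y^--\phi_y$ and*
$$D(y,u)=\varphi(\phi_y)-\varphi(\phi_u)-\langle g_u,\phi_y-\phi_u\rangle.$$
*Then $D\ge0$, and*
$$\|\phi_y^--\phi_u^-\|^2-\|\phi_y-\phi_u\|^2=2D(y,u)+2D(u,y)+\|g_y-g_u\|^2, \tag{2.2}$$
$$\langle\phi_y-\phi_0,\,g_0-g_u\rangle=D(y,u)-D(y,0)-D(0,u). \tag{2.3}$$

*Proof.* We have $g_u\in\partial\varphi(\phi_u)$, so $D\ge0$. Both identities follow by expansion. □

We identify a set of vertices of a graph with the subgraph that it induces. The set consisting of a vertex $i$ and its neighbors is denoted by $N[i]$.

**Definition 2.3.** The *tree-depth* $\operatorname{td}$ (see [20]) and the number $\nu$ are defined recursively. Both vanish on the empty graph. A single vertex has $\operatorname{td}=1$ and $\nu=0$. For a disconnected graph, each is the maximum over the components. For a connected graph $U$ with an edge,
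$$\operatorname{td}(U)=1+\min_{i\in U}\operatorname{td}(U\setminus\{i\}),\qquad\nu(U)=1+\min_{i\in U}\nu(U\setminus N[i]).$$

**Lemma 2.5.** (i) *A graph of maximum degree at most $\Delta$ satisfies $\operatorname{td}\le1+(\Delta+1)\nu$.*

(ii) *The path on $d\ge2$ vertices satisfies $\nu\ge\lfloor\log_2(d+2)\rfloor-1$ and $\operatorname{td}\le\lfloor\log_2d\rfloor+1$.*

(iii) *For every $n\ge2$, some connected graph with at most $n$ vertices has $\nu\ge n/330$.*

*Proof.* (i) Deleting one vertex lowers the tree-depth by at most one, and $|N[i]|\le\Delta+1$. The claim follows by induction.

(ii) For the tree-depth, repeatedly delete a middle vertex. For $\nu$, let $d\ge2^{k+1}-2$. Deleting $N[i]$ leaves a path with at least $\lceil(d-3)/2\rceil\ge2^k-2$ vertices. Induction from $k=1$ gives $\nu\ge k$.

(iii) For $n\le3$, take one edge. Otherwise let $d=\lfloor\sqrt n\rfloor^2\ge n/2$. By the Gabber–Galil theorem and the spectral bound for edge expansion [15, Theorems 8.2 and 2.4], there is an $8$-regular multigraph on $d$ vertices with the following property: at least $h|U|$ edges leave each set $U$ with $|U|\le d/2$, where $h=(8-5\sqrt2)/2$. Consider its underlying simple graph, which is connected.

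As long as some component has more than $d/2$ vertices, delete from it a set $N[i]$ attaining the minimum in Definition 2.3. The process stops after at most $\nu$ rounds, with $s\le9\nu$ vertices deleted. Every edge leaving a remaining component ends at a deleted vertex, so $h(d-s)\le8s$. Hence $\nu\ge hd/(9(8+h))\ge d/165$. □

The *graph of a skew matrix* $J$ has an edge $ab$ exactly when $J_{ab}\ne0$. The next lemma is the key to the lower bound. In its application, $w$ records the position of some test points in the auxiliary dimensions. The vector $\ell$ measures the progress made by one step, and $\tau$ measures the unwanted contraction that the step causes.

**Lemma 2.6.** *Let $E$ be a Euclidean space and $c\ge0$ an integer. Let $U$ be a connected set of vertices in the graph of a skew matrix $J$, with $\nu(U)>c$, and let $o\in U$. There are a constant $C$ and a function $\Psi:E^U\to\mathbb R$ with the following properties.*

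*The function $\Psi$ has a Lipschitz gradient, is positively homogeneous of degree two, and is invariant under linear isometries of $E$.*

*Moreover, let $w,\dot w\in E^U$, $\alpha,\beta\in[0,\infty)^U$, $\ell=\alpha+\beta$ and $\tau\ge0$. Suppose that the vectors $w_a$ span a space of dimension at most $c$, and that*

(a) *$|\langle\dot w_a,w_b\rangle+\langle w_a,\dot w_b\rangle-J_{ab}(\ell_a-\ell_b)|\le\tau$ for all $a,b\in U$;*

(b) *$\alpha_a|z_a|+\beta_a\big|\sum_{b\in U}J_{ab}z_b\big|\le\tau\|z\|$ for all $a\in U$ and all $z\in\mathbb R^U$ with $\sum_bz_bw_b=0$.*

*Then $|\ell_o-\Psi'(w)\dot w|\le C\tau$.*

*Proof.* Suppose first that $w=0$. The vertex $o$ has a neighbor $b\in U$. Taking $z=e_o$ and $z=e_b$ in (b) gives $\ell_o\le(1+|J_{ob}|^{-1})\tau$. This proves the lemma for $c=0$, with $\Psi=0$. It also settles the case $w=0$ for every $c$, because $\Psi'(0)=0$.

Let $c\ge1$ and argue by induction. For each $i\in U$, the graph $U\setminus N[i]$ has a component $U_i$ with $\nu(U_i)>c-1$. Pick $o_i\in U_i$, and let $\Psi_i$ be the function provided for $(c-1,U_i,o_i)$. Choose a path $o=a_0,\dots,a_s=o_i$ in $U$. Define
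$$R_i(w)=\sum_{j=1}^s\frac{\langle w_{a_{j-1}},w_{a_j}\rangle}{J_{a_{j-1}a_j}},\qquad w^i_b=w_b-\frac{\langle w_b,w_i\rangle}{\|w_i\|^2}\,w_i\quad(b\in U_i),$$
the second formula being used when $w_i\ne0$.

Let $\chi$ be a smooth function that vanishes on $(-\infty,1/(2|U|)]$ and is positive elsewhere. For $w\ne0$, put $\sigma=\sum_a\|w_a\|^2$ and
$$\theta_i(w)=\frac{\chi(\|w_i\|^2/\sigma)}{\sum_a\chi(\|w_a\|^2/\sigma)},\qquad\Psi(w)=\sum_{i\in U}\theta_i(w)\big(R_i(w)+\Psi_i(w^i)\big).$$
Set $\Psi(0)=0$. On the support of $\theta_i$ we have $\|w_i\|^2\ge\sigma/(2|U|)$. So $\Psi$ is well defined and has a locally Lipschitz gradient away from $0$. It is homogeneous of degree two, so its gradient exists everywhere and is globally Lipschitz. Invariance under isometries is clear.

Now let $w\ne0$ satisfy the hypotheses. A dot will denote the derivative in the direction $\dot w$. By (a),
$$|\dot R_i-(\ell_o-\ell_{o_i})|\le C\tau. \tag{2.4}$$
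Fix $i$ such that $w$ lies in the support of $\theta_i$. We check the hypotheses for $(w^i,\dot w^i)$ on $U_i$, with $c-1$ and $C\tau$ in place of $c$ and $\tau$. The vectors $w_b^i$ span a space of dimension at most $c-1$.

Write $Z_{ab}=\langle w_a,w_b\rangle$. Then $|Z_{ai}|/Z_{ii}\le C$ and
$$\langle w_a^i,w_b^i\rangle=Z_{ab}-Z_{ai}Z_{bi}/Z_{ii}.$$
For $a,b\in U_i$ we have $J_{ai}=J_{bi}=J_{ii}=0$. Hence (a) bounds $|\dot Z_{ai}|$, $|\dot Z_{bi}|$ and $|\dot Z_{ii}|$ by $\tau$. The derivative of $Z_{ai}Z_{bi}/Z_{ii}$ is therefore $O(\tau)$, and (a) is inherited.

If $\sum_{b\in U_i}z_bw_b^i=0$, then
$$\tilde z=z-\Big(\sum_{b\in U_i}z_bZ_{bi}/Z_{ii}\Big)e_i$$
is a linear relation among the $w_b$, and $\|\tilde z\|\le C\|z\|$. For $a\in U_i$, the left side of (b) is the same for $z$ and $\tilde z$, since $J_{ai}=0$. So (b) is inherited too.

The induction hypothesis and (2.4) now show that the derivative of $R_i(w)+\Psi_i(w^i)$ is $\ell_o+O(\tau)$. Finally, $\theta_i$ depends only on the numbers $Z_{aa}$, and $|\dot Z_{aa}|\le\tau$. Thus $|\dot\theta_i|\le C\tau/\sigma$, while $|R_i(w)+\Psi_i(w^i)|\le C\sigma$. Since $\sum_i\theta_i=1$, the product rule gives $\Psi'(w)\dot w=\ell_o+O(\tau)$. □

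## 3. MAIN RESULTS

Let $J$ be a skew $d\times d$ matrix, let $K=[0,1]^d$, and let $N_K$ be the normal cone operator of $K$. For $\lambda>0$, put
$$B_\lambda=(\lambda I+J+N_K)^{-1}. \tag{3.1}$$
The point $B_\lambda x$ is the equilibrium of the game in which player $a$ chooses $v_a\in[0,1]$ to minimize
$$v_a(Jv)_a-x_av_a+\tfrac\lambda2v_a^2.$$
The interaction is zero-sum and takes place along the edges of the graph of $J$. The mapping $B_\lambda$ is bounded and $\lambda$-inverse strongly monotone, so it is an admissible choice of $g$ in (1.1).

**Theorem 3.1.** *Let $d\ge2$, and let $J$ be a skew $d\times d$ matrix whose graph $\mathcal G$ is connected and has maximum degree $\Delta$. Let $A:\mathbb R^n\to\mathbb R^d$ be linear and surjective. There is $\lambda_0>0$, depending on $J$ and $A$, such that for $0<\lambda<\lambda_0$,*
$$\frac{\operatorname{td}(\mathcal G)-1}{\Delta+1}\ \le\ \nu(\mathcal G)\ \le\ \kappa_h(A^*B_\lambda A)\ \le\ \kappa(A^*B_\lambda A)\ \le\ \operatorname{td}(\mathcal G)-1.$$
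*The last inequality holds for every $\lambda>0$.*

*Proof.* The first inequality is Lemma 2.5(i), and the third is trivial. The other two are proved in five steps.

**Step 1.** We prove the upper bound. The recursion is that of nested dissection [13].

For $\delta>0$, let $\eta(s)=\lambda s+\delta^{-1}(s-P_{[0,1]}s)$. Define $v=B^\delta x$ by
$$x_a=\eta(v_a)+(Jv)_a,\quad a=1,\dots,d.$$
The mapping $B^\delta$ is monotone and $\lambda^{-1}$-Lipschitz. If $x=\lambda v+Jv+u$ with $u\in N_K(v)$, then
$$B^\delta\big(x+\delta(\lambda I+J)u\big)=v+\delta u.$$
So $B^\delta\to B_\lambda$ pointwise as $\delta\to0$. By Lemma 2.3(iii), it suffices to prove $\bar\kappa(B^\delta)\le\operatorname{td}(\mathcal G)-1$. We do this for all graphs, connected or not, by induction on $d$.

For $d=1$, the mapping $B^\delta$ is a gradient. For a disconnected graph, it is the direct sum of the mappings of the components, and Lemma 2.3(ii) applies. For a connected graph, number the vertices so that deleting vertex $1$ lowers the tree-depth. Write
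$$x=(x_1,x'),\qquad J=\begin{pmatrix}0&-j^T\\ j&J'\end{pmatrix},$$
and let $B'$ be the mapping associated with $J'$. Define
$$\widetilde B(x_1,x',\omega)=(\omega,0,-x_1)+(0,0,\eta(\omega))+L^*B'L(x_1,x',\omega),$$
where $L(x_1,x',\omega)=x'-\omega j$. The first term is skew and the second is a monotone gradient. Hence $\bar\kappa(\widetilde B)\le\bar\kappa(B')$.

If $B^\delta x=(v_1,v')$, then $v'=B'(x'-v_1j)$ and $x_1=\eta(v_1)-\langle j,v'\rangle$. Therefore $\widetilde B(x,v_1)=(B^\delta x,0)$. Lemma 2.3(iv) gives $\bar\kappa(B^\delta)\le\bar\kappa(B')+1$, which completes the induction.

**Step 2.** We set up a test configuration for the lower bound.

Put $c=\nu(\mathcal G)-1$ and $E=\mathbb R^{n+c}$, and identify $\mathbb R^n$ with $\iota\mathbb R^n$. A *configuration* is a family $\phi=(\phi_y)$ of points of $E$ indexed by the labels
$$0,\ p_1,\dots,p_n,\ q_1,\dots,q_d.$$
Mappings act on configurations pointwise. The $d$ pairs $\{p_a,q_a\}$ are called *matched*. All other pairs of distinct labels are *unmatched*. Put
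$$s_1(\phi)=\sum_{\text{matched}}\|\phi_y-\phi_u\|^2,\qquad s_0(\phi)=\sum_{\text{unmatched}}\|\phi_y-\phi_u\|^2.$$
Let $\Phi=(\Phi_p\ \Phi_q)$ be the matrix with columns $\phi_y-\phi_0$, $y\ne0$, and let $\Gamma(\phi)=\Phi^T\Phi$.

Choose a linear right inverse $R$ of $A$. Define a reference configuration $\bar x$ in $\mathbb R^n$ by
$$\bar x_0=0,\qquad\bar x_{p_a}=-Re_a,\qquad\bar x_{q_a}=RJe_a\qquad(a\le d),$$
with $\bar x_{p_{d+1}},\dots,\bar x_{p_n}$ a basis of $\ker A$. The points $\bar x_{p_a}$ form a basis of $\mathbb R^n$. Write $\bar\Gamma=\Gamma(\bar x)$.

We shall use the following rigidity property.

(R) *If $\phi$ has the same unmatched distances as $\bar x$, then $\Gamma(\phi)=\bar\Gamma$.*

To see this, translate so that $\phi_0=0$. Since $J_{bb}=0$, the number $\|\phi_{q_b}+\sum_aJ_{ab}\phi_{p_a}\|^2$ is determined by unmatched distances. It vanishes for $\bar x$, hence also for $\phi$. So $\Gamma(\phi)$ is determined by $\Phi_p^T\Phi_p$, which also depends only on unmatched distances.

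When $\Gamma(\phi)$ is near $\bar\Gamma$, define
$$X=-(\Phi_p^T\Phi_p)^{-1}\Phi_p^T\Phi_q,\qquad W=\Phi_q+\Phi_pX=\Phi\binom XI.$$
The matrix $X$ is a smooth function of $\Gamma$, equal to $\binom J0$ at $\bar\Gamma$. Since $\Phi_p^TW=0$ and $\Phi_p$ has rank $n$, the columns $w_1,\dots,w_d$ of $W$ span a space of dimension at most $c$.

Let $\Psi$ be the sum, over all vertices $o$, of the functions given by Lemma 2.6 for $U=\mathcal G$. Multiply $\Psi(W)$ by a smooth cutoff function of $\Gamma$ that equals $1$ near $\bar\Gamma$ and has compact support in the region where $\Phi_p^T\Phi_p$ is invertible. Extend the product by zero, and call it $\Theta(\phi)$.

As a function of $\Phi$, $\Theta$ is bounded and has a Lipschitz gradient. It is invariant under isometries of $E$. It vanishes on configurations in $\mathbb R^n$, because there $W=0$ whenever $W$ is defined.

**Step 3.** We estimate one proximal step.

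Let $\phi=\operatorname{prox}_\varphi\phi^-$, and put $\delta_j=s_j(\phi^-)-s_j(\phi)\ge0$ for $j=0,1$. We claim that there are $\rho,C_1>0$, independent of $\varphi$ and $\phi^-$, such that
$$\|\Gamma(\phi)-\bar\Gamma\|\le\rho\quad\Longrightarrow\quad\delta_1\le4\big(\Theta(\phi)-\Theta(\phi^-)\big)+C_1\delta_0. \tag{3.2}$$
Take $\rho$ so small that the cutoff equals $1$ on a neighborhood of the ball in (3.2). The constants below do not depend on $\rho$.

With the notation of Lemma 2.4, put
$$\alpha_a=D(q_a,p_a),\qquad\beta_a=D(p_a,q_a),\qquad\ell=\alpha+\beta,\qquad|\ell|=\sum_a\ell_a.$$
Let $\dot\Phi=\Phi-\Phi^-$, whose columns are $g_0-g_u$. Every pair containing the label $0$ is unmatched. So (2.2) gives
$$\|\dot\Phi\|_F^2\le\delta_0,\qquad\delta_1\le2|\ell|+2\delta_0, \tag{3.3}$$
as well as $D(y,u)\le\delta_0$ for unmatched pairs. By (2.3),
$$(\Phi^T\dot\Phi)_{yu}=O(\delta_0)+\begin{cases}\alpha_a,&(y,u)=(q_a,p_a),\\ \beta_a,&(y,u)=(p_a,q_a),\\ 0,&\text{otherwise.}\end{cases} \tag{3.4}$$

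Let $\dot X$ and $\dot W$ be the derivatives of $X$ and $W$ at $\Phi$ in the direction $\dot\Phi$. Since $\dot W=\dot\Phi\binom XI+\Phi_p\dot X$ and $W^T\Phi_p=0$, we get
$$W^T\dot W=\binom XI^{T}\Phi^T\dot\Phi\binom XI.$$
By (3.4), the $(a,b)$ entry of this matrix is $\alpha_aX_{ab}+\beta_bX_{ba}+O(\delta_0)$. Adding the $(b,a)$ entry and using $X_{ab}=J_{ab}+O(\rho)$, we obtain
$$\langle\dot w_a,w_b\rangle+\langle w_a,\dot w_b\rangle=J_{ab}(\ell_a-\ell_b)+O(\delta_0+\rho|\ell|).$$

Next, suppose that $Wz=0$. Then $\binom{Xz}{z}^T\Phi^T\dot\Phi=0$. The entries of this identity indexed by $p_a$ and $q_a$ give
$$\alpha_a|z_a|+\beta_a|(Xz)_a|\le C\delta_0\|z\|.$$
Thus (a) and (b) of Lemma 2.6 hold with $\tau=C(\delta_0+\rho|\ell|)$. Summing the conclusion of that lemma over $o$ yields
$$|\ell|\le\Theta'(\Phi)\dot\Phi+C_0(\delta_0+\rho|\ell|).$$
Fix $\rho$ with $C_0\rho\le\frac12$. Since $\Theta$ has a Lipschitz gradient, (3.3) gives $\Theta'(\Phi)\dot\Phi=\Theta(\phi)-\Theta(\phi^-)+O(\delta_0)$. Hence
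$$|\ell|\le2\big(\Theta(\phi)-\Theta(\phi^-)\big)+C\delta_0,$$
and (3.2) follows from (3.3).

**Step 4.** We pass from one step to all hybrid schemes. We claim that there are $\Lambda>0$ and an open neighborhood $\mathcal V$ of $\bar x$, among configurations in $\mathbb R^n$, such that
$$s_1(x)-s_1(Tx)\le\Lambda\big(s_0(x)-s_0(Tx)\big),\quad\forall\,x\in\mathcal V,\ T\in\mathcal H_{n,c}. \tag{3.5}$$

For $\varepsilon>0$, let $\mathcal X$ be the set of configurations in $E$ such that
$$\|\phi_y-\phi_u\|^2\le\|\bar x_y-\bar x_u\|^2+\varepsilon\quad\text{for all unmatched pairs.}$$
This set is convex, invariant under nonexpansive mappings, and bounded modulo translations. By (R) and compactness, we may fix $\varepsilon$ so small that
$$\phi\in\mathcal X,\quad s_0(\phi)\ge s_0(\bar x)-\varepsilon\quad\Longrightarrow\quad\|\Gamma(\phi)-\bar\Gamma\|\le\rho. \tag{3.6}$$

Define
$$\mathcal E=\Lambda s_0-s_1-4\Theta.$$
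The quadratic form $s_0$ is positive definite in $\Phi$, and $s_1+4\Theta$ has a Lipschitz gradient. So $\mathcal E$ is convex for large $\Lambda$. Fix such a $\Lambda$, with also
$$\Lambda\ge C_1,\qquad\Lambda\varepsilon\ge1+s_1(\bar x)+4\sup|\Theta|.$$
The last condition ensures that $\mathcal E(\phi)\ge\mathcal E(\bar x)-1$ implies $s_0(\phi)\ge s_0(\bar x)-\varepsilon$.

For $s\ge\mathcal E(\bar x)-1$, consider the convex set
$$\mathcal X_s=\{\phi\in\mathcal X:\mathcal E(\phi)\le s\}.$$
It is invariant under isometries. It is also invariant under proximal mappings. Indeed, let $\phi^-\in\mathcal X_s$ and $\phi=\operatorname{prox}_\varphi\phi^-$, and suppose that $\mathcal E(\phi)>s$. Then (3.6) applies to $\phi$. So (3.2) gives $\mathcal E(\phi)\le\mathcal E(\phi^-)\le s$, a contradiction.

The mappings that preserve a convex set of configurations are closed under compositions and convex combinations. Therefore every member of $\mathcal H_{n+c}$ preserves $\mathcal X_s$.

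Choose $\mathcal V\subseteq\mathcal X$ on which $\mathcal E\ge\mathcal E(\bar x)-1$. Let $x\in\mathcal V$ and $\widehat T\in\mathcal H_{n+c}$. Since $\iota\iota^*\widehat T\in\mathcal H_{n+c}$, the choice $s=\mathcal E(x)$ gives $\mathcal E(\iota\iota^*\widehat Tx)\le\mathcal E(x)$. The function $\Theta$ vanishes on both configurations. This proves (3.5) for compressions, and the inequality passes to pointwise limits.

**Step 5.** We conclude.

Let $x$ be obtained from $\bar x$ by setting $x_{q_a}=R(\lambda I+J)e_a$ for $a\le d$. For small $\lambda$ we have $x\in\mathcal V$. For a continuous monotone $M:\mathbb R^n\to\mathbb R^n$, let $\Sigma_1(M)$ and $\Sigma_0(M)$ be the sums of
$$\langle x_y-x_u,\,Mx_y-Mx_u\rangle$$
over the matched and the unmatched pairs, respectively.

Suppose that $\kappa_h(M)\le c$. Along a sequence $r\downarrow0$ there are $T\in\mathcal H_{n,c}$ with $T(x+rMx)=x+o(r)$. Apply (3.5) to the configuration $x+rMx$, divide by $2r$, and pass to the limit. We obtain
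$$\kappa_h(M)<\nu(\mathcal G)\quad\Longrightarrow\quad\Sigma_1(M)\le\Lambda\,\Sigma_0(M). \tag{3.7}$$

By (3.1),
$$B_\lambda0=0,\qquad B_\lambda(-e_a)=0,\qquad B_\lambda\big((\lambda I+J)e_a\big)=e_a.$$
Hence, for $M=A^*B_\lambda A$, each matched pair contributes $1+\lambda$. Each pair $\{q_a,q_b\}$ contributes $2\lambda$. Each other unmatched pair containing some $q_a$ contributes $\lambda$, and the remaining pairs contribute $0$. Thus
$$\Sigma_1(M)=d(1+\lambda),\qquad\Sigma_0(M)=d(n+d-1)\lambda.$$
For small $\lambda$ we have $\Sigma_1(M)>\Lambda\Sigma_0(M)$. By (3.7), $\kappa_h(A^*B_\lambda A)\ge\nu(\mathcal G)$. □

We now draw consequences from Theorem 3.1. The first shows that every positive number of auxiliary variables occurs as an exact requirement.

**Corollary 3.1.** *In Theorem 3.1, let $\mathcal G$ be a path on $d$ vertices and let $0<\lambda<\lambda_0$. Then*
$$\lfloor\log_2(d+2)\rfloor-1\le\kappa_h(A^*B_\lambda A)\le\kappa(A^*B_\lambda A)\le\lfloor\log_2d\rfloor.$$
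*If $k\ge1$ and $d\in\{2^{k+1}-2,\,2^{k+1}-1\}$, both numbers equal $k$.*

*Proof.* Combine Theorem 3.1 with Lemma 2.5(ii). □

The second shows that a number proportional to the dimension is the rule.

**Corollary 3.2.** *Let $n\ge2$. Give the set of continuous monotone mappings $\mathbb R^n\to\mathbb R^n$ the topology of locally uniform convergence. It has an open dense subset on which*
$$n/330\le\kappa_h(M)\le\kappa(M)\le n.$$

*Proof.* Take the graph from Lemma 2.5(iii), a skew matrix $J$ with this graph, and a surjection $A$. Fix $\lambda$ as in Step 5, and put $M_0=A^*B_\lambda A$. Let $\mathcal O$ consist of those $M$ for which
$$\Sigma_1(M(\delta\,\cdot))>\Lambda\,\Sigma_0(M(\delta\,\cdot))\quad\text{for some }\delta>0.$$
This set is open. By (P3), $\kappa_h(M(\delta\,\cdot))=\kappa_h(M)$. So (3.7) and Lemma 2.1 give the stated bounds on $\mathcal O$.

To prove density, fix $M$ and $\varepsilon>0$, and put $M_\delta=M+\varepsilon M_0(\cdot/\delta)$. As $\delta\to0$, the mappings $M_\delta(\delta\,\cdot)$ converge pointwise to $M(0)+\varepsilon M_0$. Hence $M_\delta\in\mathcal O$ for small $\delta$. Since $M_0$ is bounded, $M_\delta$ is uniformly within $C\varepsilon$ of $M$. □

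We return to the step (1.1). Take $F=G=0$ on the whole spaces, $f=0$ and $g=B_\lambda$. The step becomes
$$T_s=I-sA^*B_\lambda A,\qquad s=\gamma r_m.$$
The third consequence is that this step cannot be assembled from split steps in sufficiently small spaces, however many of them are used.

**Corollary 3.3.** *Let $J$, $A$ and $0<\lambda<\lambda_0$ be as in Theorem 3.1, and let $c,k\ge0$ satisfy $c+k<\nu(\mathcal G)$. Consider the mappings of $\mathbb R^{n+c}$ generated, by compositions and convex combinations, from proximal mappings, isometries and all mappings*
$$I+\gamma L^*(Y-I)L, \tag{3.8}$$
*where $L:\mathbb R^{n+c}\to\mathbb R^k$ is linear, $Y:\mathbb R^k\to\mathbb R^k$ is nonexpansive, $\gamma\ge0$ and $\gamma\|L\|^2\le1$. For all sufficiently small $s>0$, the mapping $T_s$ is not a pointwise limit of compressions of such mappings.*

*Proof.* Since $I-Y$ is $\frac12$-inverse strongly monotone, (3.8) is nonexpansive. It has the form $T'\oplus I$ with respect to $(\ker L)^\perp\oplus\ker L$. By Lemma 2.1 and (P2), it belongs to $\mathcal P_{n+c,k}$. By (P1) and (P2), all the limits in question lie in $\mathcal H_{n,c+k}$.

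Put $M=A^*B_\lambda A$. Then $T_s(x+sMx)=x+O(s^2)$. If $T_s\in\mathcal H_{n,c+k}$ along a sequence $s\downarrow0$, then $\kappa_h(M)\le c+k$. This contradicts Theorem 3.1. □

Finally, we determine what compositions achieve without auxiliary variables. The operators that appear are those admitting the decomposition studied in [8].

**Theorem 3.2.** *Let $M$ be a maximal monotone operator on $\mathbb R^n$ whose domain has nonempty interior. Then $\kappa(M)=0$ if and only if $M=\partial\varphi+\Omega$, with $\varphi$ proper, convex and lower semicontinuous and $\Omega$ linear and skew.*

*Proof.* If $M=\partial\varphi+\Omega$ and $v\in Mx$, then $e^{-r\Omega}(x+rv)=x+r(v-\Omega x)+O(r^2)$. The mapping $\operatorname{prox}_{r\varphi}$ sends this point to $x+O(r^2)$. So $\kappa(M)=0$.

Conversely, let $\kappa(M)=0$. Take finitely many pairs $(x_i,v_i)$ in the graph of $M$, with $x_0,\dots,x_n$ affinely independent. Along a sequence $r\downarrow0$ there are $T\in\mathcal P_n$ with $T(x_i+rv_i)=x_i+o(r)$. Conjugation by an isometry preserves proximal mappings. So we may write $T$ as a product of proximal mappings followed by one isometry.

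Let $\phi_i^k$ be the image of $x_i+rv_i$ after $k$ proximal factors, and put $g_i^k=\phi_i^{k-1}-\phi_i^k$. Let $\sigma_k$ be the total decrease of the squared distances at factor $k$. Then $\sum_k\sigma_k=O(r)$. Hence, for small $r$, the vectors $\phi_i^k-\phi_0^k$, $1\le i\le n$, form a uniformly well conditioned basis of $\mathbb R^n$. By (2.2) and (2.3),
$$\|g_i^k-g_0^k\|\le C\sigma_k\quad\text{for all }i\text{ and }k.$$
It follows that $\phi_i^k-\phi_j^k=x_i-x_j+O(r)$, uniformly in $k$. Along a subsequence, $r^{-1}\sum_k(g_i^k-g_0^k)$ converges to some $u_i$.

For each cycle of indices, the subgradient inequality gives
$$\sum_l\langle g^k_{i_l}-g^k_0,\ \phi^k_{i_{l+1}}-\phi^k_{i_l}\rangle\le0.$$
Sum over $k$, divide by $r$, and pass to the limit. This shows that the family $(x_i,u_i)$ is cyclically monotone.

Put $b_i=v_i-u_i$. After the last proximal factor, the differences of the points equal $x_i-x_j+r(b_i-b_j)+o(r)$. Their lengths are $\|x_i-x_j\|+o(r)$. Therefore $\langle x_i-x_j,b_i-b_j\rangle=0$, and so
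$$\langle x_i-x_0,b_j-b_0\rangle+\langle x_j-x_0,b_i-b_0\rangle=0\quad\text{for all }i,j.$$
Define a linear $\Omega$ by $\Omega(x_i-x_0)=b_i-b_0$ for $1\le i\le n$. The last identity shows first that $\Omega$ is skew, and then that $\Omega(x_j-x_0)=b_j-b_0$ for all $j$. Hence the family $(x_i,v_i-\Omega x_i)$ is cyclically monotone.

The skew matrices with this last property form a closed set. The set is bounded, because the two orientations of the triangle $x_0,x_i,x_j$ bound $\langle\Omega(x_i-x_0),x_j-x_0\rangle$ from both sides. By the finite intersection property, one $\Omega$ serves for all finite families. Thus $M-\Omega$ is cyclically monotone. By Rockafellar's theorem [21], it is contained in some $\partial\varphi$. Maximality of $M$ gives $M=\partial\varphi+\Omega$. □

**Corollary 3.4.** *Let $C\subseteq\mathbb R^n$ be closed and convex with nonempty interior. Let $F:C\times C\to\mathbb R$ be monotone, zero on the diagonal, upper hemicontinuous in its first argument, and convex and lower semicontinuous in its second. Then $S_r^F$ is reproduced to first order by members of $\mathcal P_n$, in the sense of Definition 2.2, if and only if*
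$$S_r^F=(I+r\partial\varphi+r\Omega)^{-1},\quad\forall\,r>0,$$
*for some $\varphi$ and $\Omega$ as in Theorem 3.2.*

*Proof.* For $x\in C$, put $M_Fx=\{v:F(x,y)\ge\langle v,y-x\rangle\ \forall\,y\in C\}$, and put $M_Fx=\emptyset$ otherwise. Under the stated assumptions, $M_F$ is maximal monotone and $(I+rM_F)^{-1}=S_r^F$; see [2]. Its domain contains the interior of $C$, where $F(x,\cdot)$ is subdifferentiable. Apply Theorem 3.2. □

## 4. A NUMERICAL EXAMPLE

We illustrate the results with two players. Let $n=d=2$, $A=I$ and
$$J=\begin{pmatrix}0&-1\\1&0\end{pmatrix}.$$
The five test points of Step 5 are
$$(0,0),\quad(-1,0),\quad(0,-1),\quad(\lambda,1),\quad(-1,\lambda).$$
The values of $B_\lambda$ at these points are $0,0,0,e_1,e_2$. Hence $\Sigma_1=2+2\lambda$ and $\Sigma_0=6\lambda$. For $\lambda=0.1$, $0.01$ and $0.001$, the ratio $\Sigma_1/\Sigma_0$ is about $3.67$, $33.67$ and $333.67$. By (3.7), an operator with $\kappa_h=0$ has ratio at most $\Lambda$ once $\lambda$ is small. So one auxiliary variable is necessary for small $\lambda$.

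One variable is also sufficient. Put $\psi(s)=\max_{0\le v\le1}(sv-\lambda v^2/2)$, and consider
$$\dot x_1=-\frac\omega\varepsilon,\qquad\dot x_2=-\psi'\Big(x_2-\frac\omega\varepsilon\Big),\qquad\varepsilon\dot\omega\in x_1+\psi'\Big(x_2-\frac\omega\varepsilon\Big)-\frac{\lambda\omega}\varepsilon-N_{[0,\varepsilon]}(\omega).$$
This is a convex subgradient flow in $\mathbb R^3$, combined with a rotation of the $(x_1,\omega)$-plane at angular speed $1/\varepsilon$. Start it from $\omega(0)=0$. The argument for (2.1) shows that $(x_1,x_2)$ at time $t$ lies within $\varepsilon(1+\sqrt2\,t/\lambda)$ of the trajectory of $\dot x=-B_\lambda x$.

Table 1 evaluates the bounds of Corollary 3.1 for longer chains of players.

TABLE 1. Auxiliary variables for a path of $d$ players, with $\lambda$ sufficiently small

| $d$ | necessary | sufficient |
|---|---|---|
| 2, 3 | 1 | 1 |
| 4, 5 | 1 | 2 |
| 6, 7 | 2 | 2 |
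| 8 to 13 | 2 | 3 |
| 14, 15 | 3 | 3 |
| 30, 31 | 4 | 4 |
| 1022, 1023 | 9 | 9 |

## 5. CONCLUSION

In every finite dimension $n\ge2$, monotone equilibrium problems supply steps that compositions and convex combinations of proximal mappings and isometries of the same space cannot reproduce. For weakly regularized zero-sum games on connected graphs of bounded degree, the number of missing variables has the order of the tree-depth. For a generic continuous monotone operator it has the order of $n$. We have not tried to optimize the constant $1/330$, and we do not know the exact worst case. We also leave open the description of the operators with $\kappa_h=0$.
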